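# EXISTENCE AND NONEXISTENCE OF INFORMATIVE UNBIASED ESTIMATORS OF INFINITE DIMENSIONAL FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Brown proved that bias is unavoidable when the optimal rate for a finite dimensional functional is given by an irregular Hellinger modulus. They left open the infinite dimensional case, where the modulus usually misses the rate. We determine the norms for which a slow rate alone forces bias. Let the functional take values in a separable Banach space $\mathbf V$, and measure errors in $p$th mean, uniformly over the family. In Gaussian white noise there is a dichotomy. If $p>1$ and $\mathbf V$ does not contain $\ell_1^k$'s uniformly, then a minimax rate polynomially slower than $n^{-1/2}$ is never attained with negligible bias, whatever the parameter set and the functional. In every other case, each rate $n^{-\alpha}$, $0<\alpha<1/2$, is the minimax rate of some problem in which an exactly unbiased estimator attains it. The best constant in the underlying bias–variance inequality is, within a factor of two, the $K$-convexity constant of $\mathbf V$. For general i.i.d. sampling the dividing line is the exponent $1-1/\min(p,q_{\mathbf V})$, where $q_{\mathbf V}$ is the supremal type of $\mathbf V$.

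*Key words and phrases.* Unbiasedness, bias–variance trade-off, singular problems, minimax rate, $K$-convexity, Rademacher type.

## 1. Introduction

In regular parametric problems a good estimator has a bias much smaller than its random error. In curve estimation and related problems, the familiar rate-optimal estimators have a bias as large as their whole error. Liu and Brown [14] showed that this is no accident when the functional is finite dimensional and the rate is set by an irregular Hellinger modulus of continuity. They announced a separate treatment of functionals with infinite dimensional range. To our knowledge it has not appeared.

That case includes the estimation of a whole curve, and the modulus says little about it. For a smooth signal in white noise under $L^2$ loss the modulus is linear, so there is no singular point. Yet the minimax rate is slower than $n^{-1/2}$. The same happens for many nonlinear real functionals. This suggests setting the modulus aside and asking: "*Does a slow optimal rate, by itself, force every informative estimator to be biased?*"

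The answer depends on the geometry of the norm. In white noise, with errors measured in $p$th mean, it is yes for all polynomially slow problems exactly when $p>1$ and the space does not contain $\ell_1^k$'s uniformly (Theorem 2). No convexity, linearity or smoothness of the problem is needed. The result rests on a finite sample bias–variance inequality whose constant is identified for every norm (Theorem 1).

For arbitrary i.i.d. models the answer also depends on the rate, and we find the exact threshold (Theorem 4). The white noise answer carries over to i.i.d. models that are asymptotically equivalent to white noise (Theorem 5). The exceptional norms matter in classical problems: in edge estimation under $L^1$ loss we construct a rate-optimal estimator with negligible bias (Example 2).

## 2. Slow problems

Let $\mathbf V\neq\{0\}$ be a real separable Banach space, $\mathbf F$ a family of distributions, and $T:\mathbf F\to\mathbf V$ any functional. In a *sampling problem* we observe $n$ i.i.d. variables from some $F\in\mathbf F$. In a *white noise problem* the family is indexed by an arbitrary set $\Theta\subset\ell_2$, and we observe

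$$Y=\theta+n^{-1/2}Z,\qquad \theta\in\Theta,$$

where $Z$ is a sequence of independent standard normal variables.

Fix $p\in[1,\infty)$. For a random element $\xi$ of $\mathbf V$, write $\|\xi\|_p=(E\|\xi\|^p)^{1/p}$, with a subscript $F$ or $\theta$ when needed. The minimax risk is

$$R_n=\inf_{T_n}\sup_F\|T_n-T(F)\|_{p,F}.$$

In asymptotic statements we assume $0<R_n<\infty$ for large $n$. The maximal bias and maximal stochastic error of an estimator are

$$B(T_n)=\sup_F\|E_FT_n-T(F)\|,\qquad S(T_n)=\sup_F\|T_n-E_FT_n\|_{p,F}.$$

Randomized estimators are allowed, since averaging out the randomization preserves the mean and does not increase these errors.

DEFINITION 2.1 (Slow problem). The *exponent* of a problem is the supremum of the numbers $\alpha$ with $R_n=O(n^{-\alpha})$. The problem is *slow* if its exponent is less than $1/2$.

DEFINITION 2.2 (Informativity and asymptotic unbiasedness). A sequence $T_n$ is *informative* if $\sup_F\|T_n-T(F)\|_{p,F}=O(R_n)$. It is *asymptotically unbiased* if $B(T_n)=o(R_n)$.

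NOTE 1. By the two-point bound, a problem is slow if its Hellinger modulus at some point is of order $\varepsilon^\gamma$ with $\gamma<1$. Problems with logarithmic rates are slow as well. Rates such as $(\log n/n)^{1/2}$ are excluded because they can be attained without asymptotic bias, as noted in [14].

NOTE 2. The definitions in [14] are local, use the modulus rate, and involve truncated second moments. Ours are uniform over $\mathbf F$, use the minimax rate, and involve $p$th moments.

Write $|a|_q$ for the $\ell_q$ norm of a vector $a$.

DEFINITION 2.3 ($B$-convexity). The space $\mathbf V$ *contains $\ell_q^k$'s uniformly* if for every $k$ there are $v_1,\dots,v_k\in\mathbf V$ with

$$|a|_q\le\Big\|\sum_i a_iv_i\Big\|\le2|a|_q\qquad\text{for all }a\in\mathbf R^k.\tag{2.1}$$

It is *$B$-convex* if it does not contain $\ell_1^k$'s uniformly.

Finite dimensional spaces and Hilbert spaces are $B$-convex. So are the Lebesgue, Sobolev and Schatten spaces with integrability index in $(1,\infty)$. The spaces $L^1[0,1]$ and $C[0,1]$ are not.

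DEFINITION 2.4 ($K$-convexity constant). Let $Z$ be standard normal in $\mathbf R^m$. For a measurable $f:\mathbf R^m\to\mathbf V$ with finitely many values, put $Qf(z)=E[f(Z)\langle Z,z\rangle]$. Then $K_p(\mathbf V)\le\infty$ is the least constant such that, for all $m$ and all such $f$,

$$\|Qf(Z)\|_p\le K_p(\mathbf V)\|f(Z)\|_p .$$

We use two theorems of Pisier ([19], [21, Chapter 2]; for general $p$ see [12, Section 7.4]). For $1<p<\infty$,

$$K_p(\mathbf V)<\infty\iff\mathbf V\text{ is }B\text{-convex},\qquad\quad K_p(\mathbf V)\le C_p\log(1+\dim\mathbf V).\tag{2.2}$$

### 2.1. *Finite sample property*

Small bias at one sample size can be converted into small risk at a larger one. The next theorem gives the rate of conversion.

**THEOREM 1.** *Consider a white noise problem with $K_p(\mathbf V)<\infty$, and put $\kappa=\frac\pi2K_p(\mathbf V)$. For every estimator $T_n$ and every $N>n$ there is an estimator $\tilde T_N$ such that*

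$$\|\tilde T_N-T(\theta)\|_{p,\theta}\le\|E_\theta T_n-T(\theta)\|+\kappa\Big(\frac n{N-n}\Big)^{1/2}\|T_n-E_\theta T_n\|_{p,\theta}\tag{2.3}$$

*at every $\theta$ where $T_n$ has a finite $p$th moment. Consequently,*

$$R_N\le B(T_n)+\kappa\Big(\frac n{N-n}\Big)^{1/2}S(T_n).\tag{2.4}$$

*Conversely, for any $\mathbf V$ and $p$, if (2.4) holds with some constant $\kappa$ in all $\mathbf V$-valued white noise problems, then $\kappa\ge K_p(\mathbf V)/2$.*

Thus every minimax lower bound yields a bias–variance trade-off.

**COROLLARY 1.** *Consider a white noise problem with $p>1$ and $\mathbf V$ $B$-convex.*

(i) *If some unbiased $T_n$, at a single sample size, has $S(T_n)<\infty$, then $R_N=O(N^{-1/2})$.*

(ii) *Suppose $R_N\ge cN^{-\alpha}$ for all $N$, where $0<\alpha<1/2$. There are $c_1,c_2>0$ such that, for all $n$ and $0<b\le c_1n^{-\alpha}$,*

$$\inf\{S(T_n):B(T_n)\le b\}\ \ge\ c_2\,n^{-1/2}\,b^{\,1-1/(2\alpha)}.\tag{2.5}$$

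*If affine functions of finitely many coordinates of $Y$ attain the rate $N^{-\alpha}$, then (2.5) is sharp up to a constant factor.*

### 2.2. *Asymptotic property*

Our main result is the following dichotomy.

**THEOREM 2.** (i) *Suppose $p>1$ and $\mathbf V$ is $B$-convex. Then no slow $\mathbf V$-valued white noise problem has an estimator that is both informative and asymptotically unbiased.*

(ii) *Suppose $p=1$, or $\mathbf V$ is not $B$-convex. Then for every $\alpha\in(0,1/2)$ there is a $\mathbf V$-valued white noise problem, with $\Theta$ bounded and convex and $R_n\asymp n^{-\alpha}$, that has an informative estimator which is exactly unbiased for every $n$.*

NOTE. The mechanism in (i) needs no uniformity. Suppose that at some $\theta$ an estimator has risk $O(n^{-\alpha})$ and bias $o(n^{-\alpha})$, with $\alpha<1/2$. Apply (2.3) with $n=\lfloor N/M\rfloor$. The limiting normalized risk at every such $\theta$ is then multiplied by at most $CM^{\alpha-1/2}$, which is arbitrarily small for large $M$.

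In the exceptional spaces, the gain is at most logarithmic when the functional can be approximated in polynomial dimension.

**THEOREM 3.** *Let $p>1$, let $\mathbf V$ be arbitrary, and consider a white noise problem with $R_n\asymp n^{-\alpha}$, $0<\alpha<1/2$. Suppose that for large $n$ there are linear operators $\Pi_n$ on $\mathbf V$, of norm at most $C$ and rank at most $n^C$, with $\sup_\theta\|T(\theta)-\Pi_nT(\theta)\|\le n^{-1/2}$. Then every informative estimator satisfies, for some $c>0$ and all large $n$,*

$$B(T_n)\ge c\,n^{-\alpha}(\log n)^{-2\alpha/(1-2\alpha)}.$$

## 3. Sampling problems

In a general sampling problem, information may be carried by rare observations, and $B$-convexity is no longer enough.

Recall that $\mathbf V$ has *type* $q\in[1,2]$ if $E\|\sum\varepsilon_iv_i\|^q\le C\sum\|v_i\|^q$ for all finite sequences $v_i$, where the $\varepsilon_i$ are independent random signs. Let $q_{\mathbf V}$ be the supremum of the types of $\mathbf V$. By the Maurey–Pisier theorem [16], an infinite dimensional $\mathbf V$ contains $\ell_{q_{\mathbf V}}^k$'s uniformly. Put

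$$\alpha^*=1-\frac1{\min(p,q_{\mathbf V})}.$$

**THEOREM 4.** (i) *No $\mathbf V$-valued sampling problem with exponent less than $\alpha^*$ has an informative asymptotically unbiased estimator.*

(ii) *For every $\alpha\in(0,1/2)$ with $\alpha\ge\alpha^*$, there is a $\mathbf V$-valued sampling problem with $R_n\asymp n^{-\alpha}$ that has an informative estimator which is exactly unbiased for every $n$.*

For instance, take $p=2$ and $\mathbf V=L^s[0,1]$ with $1<s<2$. Then $\alpha^*=1-1/s$. Unbiased estimators can therefore be optimal at slow rates in sampling problems, although never in white noise. The next theorem shows that this difference disappears for smooth densities.

Call a sampling problem *asymptotically Gaussian* if there is a map $F\mapsto\theta(F)\in\ell_2$ with the following property. Markov kernels not depending on $F$ carry the law of the sample to the law of $\theta(F)+n^{-1/2}Z$, and back, with total variation errors tending to zero uniformly in $F$.

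By Nussbaum's theorem [17], this holds for any family of densities on $[0,1]$ that are uniformly bounded away from zero and lie in a Hölder ball of exponent greater than $1/2$. Here $\theta(F)$ is the coefficient sequence of twice the square root of the density.

**THEOREM 5.** *If $p>1$ and $\mathbf V$ is $B$-convex, then no slow, asymptotically Gaussian sampling problem has an informative asymptotically unbiased estimator.*

## 4. Discussion

Theorems 2 and 4 classify norms and moment orders. In the exceptional cases they say that bias is avoidable in some problems, not in all. The functionals constructed for Theorem 2(ii) are nonlinear. We do not determine which exceptional spaces allow bias to be avoided for a linear functional on a convex $\Theta$.

### 4.1. *Examples*

EXAMPLE 1 (Curves and nonlinear functionals). Let the signal range over a Hölder ball of smoothness $\beta>0$ on $[0,1]$, and let $p>1$. For estimating the whole signal in $L^s$, $1<s<\infty$, wavelet projections attain the minimax rate $n^{-\beta/(2\beta+1)}$; see [9]. By Corollary 1, the least stochastic error compatible with a bias $b\le c_1n^{-\beta/(2\beta+1)}$ has exact order

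$$n^{-1/2}b^{-1/(2\beta)}.$$

So no nonlinear method improves on the order given by undersmoothing.

The integral of the squared signal has no singular point, but estimating it is a slow problem when $\beta<1/4$; see [7]. Theorem 2 shows that bias is unavoidable there too. Theorem 5 gives the same conclusion for every slow problem with $B$-convex range over Nussbaum's density classes.

EXAMPLE 2 (Edge estimation). Observe the indicator of a set $G\subset[0,1]^2$ in white noise of level $n^{-1/2}$. Assume

$$G=\{(x,y):y\le g(x)\},\qquad \tfrac14\le g\le\tfrac34,\qquad|g(x)-g(x')|\le|x-x'|^\beta,$$

with $0<\beta<1$. This is the boundary fragment model of image analysis [13]. Take $T=1_G$ and $p=2$.

With the usual loss, $\mathbf V=L^1([0,1]^2)$, we have $R_n\asymp n^{-\beta/(\beta+1)}$, so the problem is slow. Nevertheless, *an informative asymptotically unbiased estimator exists*. It is constructed in Section 5, and its values are not indicator functions. By Theorem 3, with $\Pi_n$ averaging over small squares, its bias can fall below $R_n$ by at most a power of $\log n$.

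With $\mathbf V=L^s([0,1]^2)$ for any $1<s<\infty$, the problem is still slow, and Theorem 2 shows that no such estimator exists.

EXAMPLE 3 (Mixing normal). Liu and Brown consider estimating $\mu\ge0$ from the mixture $\frac12N(\mu,1)+\frac12N(-\mu,1)$. At $\mu=0$ they rule out asymptotic unbiasedness at the rate $n^{-1/4}$ under a second moment condition. A first moment condition would not suffice. Put

$$g(y)=\frac1{2\sqrt\pi}\int_0^\infty\big(1-e^{-ty-t^2/2}\big)t^{-3/2}\,dt,\qquad T_n=\Big(\frac2n\Big)^{1/4}g\Big(\frac{\sum_i(X_i^2-1)}{\sqrt{2n}}\Big).$$

Suppose $(n/2)^{1/2}\mu_n^2\to h<\infty$. By the central limit theorem and the continuity of $g$, the normalized error $(n/2)^{1/4}(T_n-\mu_n)$ converges in law to $g(h+Z)-\sqrt h$, with $Z$ standard normal.

The first construction in the proof of Theorem 2(ii) shows that these limits have mean zero for every $h\ge0$. It also shows that they are dominated by a single integrable variable. Thus $T_n$ attains the modulus rate with centered, uniformly integrable limit laws.

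### 4.2. *Relation to other works*

Doss and Sethuraman [6] showed that variance explodes when bias is pushed to zero in a problem with no unbiased estimator. The results of Liu and Brown [14] were developed further for real functionals by Pfanzagl [18] and Chen [3]. Hirano and Porter [10] treated nondifferentiable functionals at the rate $n^{-1/2}$.

Low [15] found the exact bias–variance trade-off for real linear functionals on convex sets in white noise. The sharpness statement in Corollary 1 is an infinite dimensional counterpart, up to constants.

The closest work is that of Derumigny and Schmidt-Hieber [4, 5]. They derive trade-offs in several specific models. These include the estimation of a whole signal in $L^2$ and pointwise estimation under mean absolute deviation. Our nonexistence results apply to all parameter sets and functionals at once, and we identify every norm for which such a statement is possible.

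The tools we use have earlier sources.

- Averaging estimators over subsamples is a standard device. Banerjee, Durot and Sen [2] observed that it can improve a slow pointwise rate when the bias is small. The estimator $\tilde T_N$ is the Gaussian form of this device.
- Lemma 1 below combines $K$-convexity with the rotation argument of Maurey and Pisier [20]. We claim no novelty for it as a statement about Banach spaces.
- The link between type and the accuracy of sample means goes back to Hoffmann-Jørgensen and Pisier [11]; see [22] for learning rates. Given that link, Theorem 4 is elementary.
- The two constructions in Theorem 2(ii) start from known unbiased estimators. One is that of a normal density [8]. The other is a mixture of exponentials under a sign restriction, as used for a reciprocal mean in [1].

## 5. Proofs

Constants $c,C$ may change from line to line. They do not depend on $n$ or on the unknown distribution. Let $Z,Z'$ be independent standard normal sequences. For $0<\rho<1$ put

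$$P_\rho f(x)=Ef\big(\rho x+\sqrt{1-\rho^2}\,Z'\big).$$

**LEMMA 1.** *If $K_p(\mathbf V)<\infty$ and $\|f(Z)\|_p<\infty$, then*

$$\|P_\rho f(Z)-Ef(Z)\|_p\le\frac\pi2K_p(\mathbf V)\frac\rho{\sqrt{1-\rho^2}}\|f(Z)\|_p .$$

PROOF. The operator $P_\rho$ is a contraction in $p$th mean. By density, we may therefore assume that $f$ takes finitely many values and depends on finitely many coordinates. Then $\varphi=P_\rho f$ is smooth. Differentiating the normal density gives

$$D\varphi(x)z=\frac\rho{\sqrt{1-\rho^2}}\,Qf_x(z),\qquad f_x(y)=f\big(\rho x+\sqrt{1-\rho^2}\,y\big).$$

Apply Definition 2.4 for each $x$, and integrate $p$th powers in $x$. This yields

$$\|D\varphi(Z)Z'\|_p\le K_p(\mathbf V)\frac\rho{\sqrt{1-\rho^2}}\|f(Z)\|_p .$$

Now let $Z_t=Z\sin t+Z'\cos t$. For each $t$, the pair $(Z_t,\dot Z_t)$ has the law of $(Z,Z')$. By the inequalities of Jensen and Minkowski,

$$\|\varphi(Z)-E\varphi(Z)\|_p\le\|\varphi(Z)-\varphi(Z')\|_p\le\int_0^{\pi/2}\|D\varphi(Z_t)\dot Z_t\|_p\,dt=\frac\pi2\|D\varphi(Z)Z'\|_p .$$

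Since $E\varphi(Z)=Ef(Z)$, the lemma follows. □

**LEMMA 2.** *Let $a>0$. If $\limsup_nR_{Mn}/R_n\le CM^{-a}$ for all large integers $M$, with $C$ independent of $M$, then the exponent is at least $a$.*

PROOF. Given $0<a'<a$, fix $M$ with $CM^{-a}<M^{-a'}$. Then $R_{Mn}\le M^{-a'}R_n$ for all $n\ge n_0$, so $R_{M^jn_0}\le M^{-ja'}R_{n_0}$ for all $j$. Since $R_n$ is nonincreasing, $R_n=O(n^{-a'})$. □

PROOF OF THEOREM 1. Define

$$\tilde T_N(y)=E\,T_n\big(y+(1/n-1/N)^{1/2}Z'\big),$$

and set it equal to zero where the integral does not exist. Fix $\theta$. Put $\rho=(n/N)^{1/2}$ and $f(z)=T_n(\theta+n^{-1/2}z)-E_\theta T_n$. Then $Ef(Z)=0$, and by Fubini's theorem

$$\tilde T_N(\theta+N^{-1/2}Z)-E_\theta T_n=P_\rho f(Z)\quad\text{a.s.}$$

Lemma 1 gives (2.3), and taking suprema gives (2.4).

For the converse, let $f:\mathbf R^m\to\mathbf V$ take finitely many values. Let $\Theta$ be the ball of radius $\varepsilon$ about $0$ in $\mathbf R^m$, and put $T(\theta)=Ef(\theta+Z)$. This functional is smooth, and its derivative at $0$ is $Qf$. The local asymptotic minimax theorem for Banach-valued parameters [23, Theorem 3.11.5] gives

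$$\liminf_N\sqrt N\,R_N\ge\|Qf(Z)\|_p .$$

At $n=1$ the estimator $T_1=f(Y)$ is unbiased. Hence (2.4) implies $\|Qf(Z)\|_p\le\kappa S(T_1)$. As $\varepsilon\to0$,

$$S(T_1)\to\|f(Z)-Ef(Z)\|_p\le2\|f(Z)\|_p .$$

Therefore $K_p(\mathbf V)\le2\kappa$. □

PROOF OF COROLLARY 1. By (2.2), $\kappa$ is finite, and (i) is immediate from (2.4).

For (ii), let $N$ be the largest integer with $cN^{-\alpha}\ge2b$. If $c_1$ is small, then $N\ge2n$ and $N\asymp b^{-1/\alpha}$. When $B(T_n)\le b$, inequality (2.4) gives

$$\tfrac12cN^{-\alpha}\le\kappa(2n/N)^{1/2}S(T_n),$$

which is (2.5).

For sharpness, choose $N\asymp b^{-1/\alpha}$ so large that an affine estimator has risk at most $b$ at sample size $N$. Apply the same affine function to the data at sample size $n$. Its bias is unchanged, and its stochastic error is multiplied by $(N/n)^{1/2}$. Thus $B\le b$ and $S\le2b(N/n)^{1/2}$. □

PROOF OF THEOREM 2(i). Suppose $T_n$ is informative and asymptotically unbiased. Then $S(T_n)=O(R_n)$ and $B(T_n)=o(R_n)$. By (2.2) and (2.4),

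$$\limsup_nR_{Mn}/R_n\le C(M-1)^{-1/2}\qquad\text{for every }M\ge2.$$

By Lemma 2, the problem is not slow. □

PROOF OF THEOREM 2(ii). *The case $p=1$.* Identify $\mathbf R$ with a line in $\mathbf V$. Observe $Y\sim N(\theta,1/n)$ with $\theta\in[0,1]$. Put $\gamma=2\alpha\in(0,1)$ and $c_\gamma=\gamma/\Gamma(1-\gamma)$. Define

$$T(\theta)=\theta^\gamma=c_\gamma\int_0^\infty(1-e^{-t\theta})\frac{dt}{t^{1+\gamma}},\qquad T_n=c_\gamma\int_0^\infty\big(1-e^{-tY-t^2/(2n)}\big)\frac{dt}{t^{1+\gamma}} .$$

Write $Y=\theta+n^{-1/2}Z$ and $L_u=e^{-uZ-u^2/2}$. Then

$$T_n-T(\theta)=c_\gamma\int_0^\infty e^{-t\theta}\big(1-L_{t/\sqrt n}\big)\frac{dt}{t^{1+\gamma}} .$$

Consequently, for every $\theta\ge0$,

$$|T_n-T(\theta)|\le n^{-\alpha}c_\gamma\int_0^\infty|1-L_u|\frac{du}{u^{1+\gamma}} .$$

We have $EL_u=1$ and $E|1-L_u|\le\min(2,u)$. So the last integral has finite expectation, and the risk is $O(n^{-\alpha})$. By Fubini's theorem, $T_n$ is unbiased. The two-point bound with $\theta=0$ and $\theta=n^{-1/2}$ gives $R_n\ge cn^{-\alpha}$.

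*The case where $\mathbf V$ is not $B$-convex.* Let $\Theta$ be the unit ball of $\ell_2$. Split the coordinates into blocks of sizes $d_j=2^j$, $j\ge0$. Write $\theta^{(j)}$ and $Y^{(j)}$ for the $j$th blocks.

By a volume comparison, the unit ball of $\mathbf R^{d_j}$ contains a set $\Theta_j$ of $2^{d_j}$ points at mutual distances at least $1/2$. Let $\{A_{ji}\}_i$ be the finite partition of $\mathbf R^{d_j}$ generated by the half-spaces that bisect pairs of these points. For each $j$ choose vectors $v_{ji}$ satisfying (2.1) with $q=1$. For a probability $\mu$ on $\mathbf R^{d_j}$ put

$$J_j(\mu)=\sum_i\mu(A_{ji})v_{ji}.$$

Then $\|J_j(\mu)\|\le2$ and $\|J_j(\mu)-J_j(\nu)\|\le4\,\mathrm{TV}(\mu,\nu)$, where TV is the total variation distance. Define

$$T(\theta)=\sum_jd_j^{-\alpha}J_j\big(N(\theta^{(j)},2I)\big),\qquad T_n=\sum_jd_j^{-\alpha}J_j\big(N(Y^{(j)},(2-1/n)I)\big).$$

Both series converge uniformly. Since normal variances add under convolution, $T_n$ is exactly unbiased.

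The Kullback–Leibler divergence of $N(Y^{(j)},(2-1/n)I)$ from $N(\theta^{(j)},2I)$ is at most

$$\tfrac14|Y^{(j)}-\theta^{(j)}|_2^2+\frac{d_j}{8n^2}.$$

By Pinsker's inequality, the total variation distance between these laws has $p$th mean at most $C\min\{1,(d_j/n)^{1/2}\}$. Since $0<\alpha<1/2$,

$$\|T_n-T(\theta)\|_{p,\theta}\le C\sum_jd_j^{-\alpha}\min\{1,(d_j/n)^{1/2}\}\le Cn^{-\alpha}.$$

For the lower bound, take $j$ with $8n\le d_j<16n$. Restrict attention to parameters with $\theta^{(j)}\in\Theta_j$ and all other blocks zero. For two such parameters, only the $j$th terms of $T$ differ. The corresponding normal laws give the bisecting half-space probabilities that differ by at least an absolute constant. By (2.1), the values of $T$ are therefore at least $cd_j^{-\alpha}$ apart.

The divergences between the laws of $Y$ under these parameters are at most $2n$. By Fano's inequality, every rule for identifying the parameter has maximal error probability at least

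$$1-\frac{2n+\log2}{d_j\log2}>\frac12 .$$

Hence $R_n\ge cn^{-\alpha}$. □

PROOF OF THEOREM 3. Apply Theorem 1 in the range of $\Pi_n$, to the estimator $\Pi_nT_n$ of $\Pi_nT$. By (2.2), that space has $K$-convexity constant at most $C\log n$. Thus, for every integer $M\ge2$,

$$c(Mn)^{-\alpha}\le R_{Mn}\le n^{-1/2}+CB(T_n)+C(\log n)M^{-1/2}n^{-\alpha}.$$

Take $M=\lceil(A\log n)^{2/(1-2\alpha)}\rceil$ with $A$ a large constant. For large $n$, the first and last terms on the right are each at most one third of the left side. Hence $B(T_n)\ge c(Mn)^{-\alpha}$. □

PROOF OF THEOREM 4. Suppose a space has type $q$, and $s\ge q$. Symmetrization, Kahane's inequality and the definition of type give, for i.i.d. centered $\xi_i$,

$$\Big\|\frac1M\sum_{i\le M}\xi_i\Big\|_s\le\frac CM\Big\|\Big(\sum_{i\le M}\|\xi_i\|^q\Big)^{1/q}\Big\|_s\le CM^{1/q-1}\|\xi_1\|_s .\tag{5.1}$$

(i) There is nothing to prove if $\alpha^*=0$. Otherwise take $1<q<\min(p,q_{\mathbf V})$. Averaging $T_n$ over $M$ disjoint samples gives

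$$R_{Mn}\le B(T_n)+CM^{1/q-1}S(T_n).$$

If $T_n$ is informative and asymptotically unbiased, Lemma 2 shows that the exponent is at least $1-1/q$. Now let $q$ increase to $\min(p,q_{\mathbf V})$.

(ii) In both constructions below, $T$ is the mean and $T_n$ is the sample mean.

Suppose first that $\alpha\ge1-1/p$. Put $q=1/(1-\alpha)$, so that $p\le q<2$. Let $\mathbf F$ consist of the laws on a fixed line in $\mathbf V$ with $E\|X\|^q\le1$. By (5.1) with $s=q$, the risk of $T_n$ is $O(n^{-\alpha})$.

For the lower bound, compare the point mass at $0$ with the law that moves mass $1/(2n)$ to a point of norm $n^{1/q}$. Their means differ by $n^{-\alpha}/2$. Under either law, the whole sample is zero with probability at least $1/2$. Thus $R_n\ge cn^{-\alpha}$.

Suppose next that $\alpha\ge1-1/q$, where now $q=q_{\mathbf V}$. Then $q<2$, so $\mathbf V$ is infinite dimensional. For each $k$ choose $v_{k1},\dots,v_{kk}$ satisfying (2.1). Put $w_k=k^{1-1/q-\alpha}$, a nonincreasing sequence. Let $\mathbf F$ consist of the uniform distributions on the sets

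$$\{w_k\varepsilon_iv_{ki}:i\le k\},\qquad k\ge1,\quad\varepsilon\in\{-1,1\}^k.$$

Apply (5.1), with $s=\max(p,2)$, to the coefficient vectors in $\ell_q$ and in $\ell_2$. Since $|a|_q\le k^{1/q-1/2}|a|_2$, the risk of $T_n$ is at most

$$Cw_k\min\{n^{1/q-1},\,k^{1/q-1/2}n^{-1/2}\}\le Cn^{-\alpha}.$$

Here the first term of the minimum is used for $k\ge n$, and the second for $k<n$.

For the lower bound, take $k=2n$ and put the uniform prior on $\varepsilon$. At least $n$ signs are unobserved. Reversing all the unobserved signs preserves the posterior and moves the mean by at least $2w_kn^{1/q}/k$. Hence $R_n\ge w_kn^{1/q}/k\ge cn^{-\alpha}$. □

PROOF OF THEOREM 5. Total variation does not control unbounded estimators, so we first truncate around a pilot estimate. Write $r=R_n$, and suppose that $T_n$ has risk at most $C_0r$ and bias $o(r)$. Fix an integer $M\ge2$ and a number $A>0$. Below, constants do not depend on $M$ or $A$, and the $o(1)$ terms are uniform for fixed $M$ and $A$.

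For $u\in\mathbf V$, let $c_u$ be the radial retraction onto the closed ball with center $u$ and radius $Ar$. Call $u$ *good* for $F$ if $\|u-T(F)\|\le Ar/2$. For good $u$,

$$\|c_u(v)-v\|\le\|v-T(F)\|\,1\{\|v-T(F)\|>Ar/2\}.$$

So at $F$, the estimator $c_u(T_n)$ has risk at most $2C_0r$ and bias at most $(CA^{1-p}+o(1))r$.

We now transform this estimator three times.

1. Apply it to a sample simulated from white noise at sample size $n$, and average over the simulation.
2. Pass to sample size $Mn$ by the construction in Theorem 1.
3. Apply the result to white noise simulated from $Mn$ observations.

Call the outcome $T^u$. It is jointly measurable in $u$ and the data, and every stage takes values in the ball about $u$. For good $u$, all errors are thus bounded by $2Ar$. The two simulations therefore change biases and risks by only $o(r)$. By (2.3),

$$\|T^u-T(F)\|_{p,F}\le\big(CM^{-1/2}+CA^{1-p}+o(1)\big)r\qquad\text{for good }u.\tag{5.2}$$

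To choose $u$, compute three copies of $T_n$ from $3n$ further observations. Let $U$ be a member of a closest pair among them. If two copies lie within $t$ of $T(F)$, then $\|U-T(F)\|\le3t$. Hence

$$P_F\big(\|U-T(F)\|>3t\big)\le3(C_0r/t)^{2p}.$$

When $U$ is not good, $\|T^U-T(F)\|\le3\|U-T(F)\|$. By the tail bound, this event contributes at most $Cr/A$ to the risk. Together with (5.2), this gives

$$\limsup_nR_{(M+3)n}/R_n\le C\big(M^{-1/2}+A^{1-p}+A^{-1}\big).$$

Let $A\to\infty$. By Lemma 2, the problem is not slow. □

PROOF FOR EXAMPLE 2. Put $r=n^{-\beta/(\beta+1)}$. A boundary bump of width $r^{1/\beta}$ and height $cr$ has area of order $1/n$. Assouad's lemma applied to such bumps gives $R_n\ge cr$. It remains to construct an estimator with risk $O(r)$ and bias $o(r)$.

By adding and subtracting simulated noise, split the observation into independent copies $Y'$ and $Y''$, each at sample size $n/2$.

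*Pilot.* Divide the square into vertical strips of width $h=1/\lceil r^{-1/\beta}\rceil$. On the strip over an interval $I$, let $\hat g$ be the maximizer of

$$y\mapsto Y'(I\times[0,y])-hy/2,\qquad0\le y\le1.$$

The function $g$ varies by at most $r$ on $I$. Moving away from its range in either direction, this process is a Brownian motion with drift $-h/2$ and variance $2h/n$ per unit length. The exponential martingale inequality gives

$$P\big(|\hat g(x)-g(x)|>r+t\big)\le2e^{-nht/16}\le2e^{-t/(32r)}.$$

Hence $E(\hat g(x)-g(x))^2\le Cr^2$ for every $x$.

*Correction.* Fix an integer $k\ge2$. Constants without a subscript will not depend on $k$. Cut each strip into pixels of width $h/\lceil k^{1/\beta}\rceil$ and height $1/\lceil k/r\rceil$. Their common area $a$ satisfies $c_k/n\le a\le1/n$. The pixels met by the true boundary have total area at most $Cr/k$.

Let $\hat G$ be the union of the pixels whose centers lie below $\hat g$. Let the *band* consist of the pixels whose centers lie within vertical distance $kr$ of $\hat g$. The band has area at most $3kr$.

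For a pixel $P$ in the band, let $u_P$ be the fraction of $P$ that lies in $G\triangle\hat G$. Given $Y'$, the copy $Y''$ supplies independent variables $U_P\sim N(u_P,2/(na))$. Put

$$W_P=\exp\{k(U_P-1)-k^2/(na)\}.$$

Given $Y'$, this positive variable has mean $e^{-k(1-u_P)}$ and second moment at most $C_k$. Define

$$T_n=1_{\hat G}+\sum_{P\text{ in the band}}\pm W_P1_P,$$

with the minus sign when $P\subset\hat G$ and the plus sign otherwise.

*Bias.* On a band pixel not met by the boundary, $u_P$ is $0$ or $1$. The conditional bias there is at most $e^{-k}$ in absolute value. On a pixel met by the boundary it is at most $1$. Outside the band, the misclassified area is at most

$$\int|\hat g-g|\,1\{|\hat g-g|>kr/2\}\,dx,$$

whose expectation is at most $Cr/k$. Therefore

$$B(T_n)\le3kre^{-k}+Cr/k\le Cr/k .$$

*Risk.* Let $D$ be the area of $G\triangle\hat G$. Then $D\le\int|\hat g-g|+r$, so $ED^2\le Cr^2$. Moreover,

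$$\|T_n-1_G\|\le D+a\sum_PW_P .$$

Given $Y'$, the last term has mean at most $D+Cr$. Its conditional variance is at most $3kra\,C_k$, which is $o(r^2)$ for fixed $k$. So the risk is at most $(C+o(1))r$, with $C$ independent of $k$.

Letting $k=k_n\to\infty$ slowly enough gives risk $O(r)$ and bias $o(r)$. □
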